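\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbS}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Q}{\mathcal Q}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\kk}{\mathsf k}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\SO}{\operatorname{SO}}
\allowdisplaybreaks

\title[Kernel EDMD at critical equilibria]{Kernel EDMD at critical equilibria: Jacobian assignment by sampling and the limits of stability inheritance}
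\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Surrogates generated by kernel extended dynamic mode decomposition (kEDMD) inherit asymptotic stability if a Lyapunov function is compatible with a proportional error bound. We ask what happens without compatibility. We consider Wendland and half-integer Mat\'ern kernels, coordinate observables, state dimension at least two, and sufficiently smooth dynamics with invertible Jacobian at a sampled equilibrium. We prove that almost every data set can be enlarged by boundedly many exact samples so that the Jacobian of the surrogate equals any prescribed matrix sufficiently close to the true one. Consequently, all sufficiently fine surrogates are stable if and only if the original equilibrium is exponentially stable. If the Jacobian has spectral radius one, the added samples can make the surrogate either unstable or exponentially stable. We also treat independent uniform samples for Mat\'ern kernels of integer Sobolev order. For a single simple critical mode satisfying a nondegeneracy condition, the probability of a stable surrogate tends to $1/2$, whether or not the original equilibrium is stable.
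\end{abstract}
\maketitle

\section{Introduction}

Koopman-based surrogate models are widely used to analyze and control nonlinear systems from data, see the survey~\cite{survey}. Kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) is particularly attractive because its full approximation error can be bounded uniformly in terms of the fill distance~\cite{KPSSW}. For control purposes, one also needs to know whether the surrogate and the original system have the same stability properties.

Bold, Philipp, Schaller, and Worthmann~\cite{BPSW} gave two answers. Asymptotic stability of the original system implies \emph{practical} asymptotic stability of sufficiently fine surrogates. It implies their asymptotic stability if, in addition, the modulus of continuity of a Lyapunov function is \emph{compatible} with its decrease \cite[Theorems~3.5 and~3.9]{BPSW}. The second result rests on error bounds proportional to the distance to the equilibrium. Such bounds have since been used in predictive control under exponential-type stabilizability assumptions~\cite{SWSBM,BSWK}. These results do not cover \emph{critical} equilibria, at which the Jacobian has spectral radius one. Examples are oscillators with purely nonlinear damping and systems at a bifurcation point. At such equilibria, kernel methods have been used to approximate center manifolds~\cite{HHSW}, which is a different task from approximating the dynamics. For learned Hamiltonian maps at Krein resonances, the probability of a false instability under isotropic model errors was expressed as a solid angle in~\cite{Krein}.

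This leads to the question studied here: \emph{without compatibility, is the stability of the kEDMD surrogate determined by the system or by the sample sites?} It is classical that a critical equilibrium is sensitive to arbitrary perturbations, but this does not settle the question. The dynamics are fixed, the data are exact, and the error is the residual of an orthogonal projection. Such errors might, for instance, always act as numerical damping. One therefore has to find out which errors can be produced by choosing sample sites alone. To our knowledge, this has not been done.

We make three contributions, all in state dimension $n\ge2$ and for unregularized kEDMD with coordinate observables. First, for Wendland and half-integer Mat\'ern kernels, and under the smoothness and nondegeneracy assumption~(A) below, we prove a pole-placement theorem for sampling. Starting from almost any data set, \emph{every} sufficiently small Jacobian error is produced by adding samples arbitrarily close to the equilibrium. Their number is bounded in terms of $n$ and the kernel smoothness only. The mechanism is that one added sample acts on the leading error term as an over-relaxed Kaczmarz step, and that products of these steps exhaust the special linear group up to scaling.

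Second, in the same setting, we deduce that exponential stability is necessary and sufficient for all fine surrogates to be stable. On the other hand, suitably placed samples preserve stability and compact parts of the domain of attraction if a norm decreases at an algebraic rate and the kernel is smooth enough.

Third, we show that the sensitivity also occurs for typical data. For Mat\'ern kernels of integer Sobolev order, independent uniform samples, and simple, nondegenerate critical modes, we compute the limiting probability that the surrogate is stable.

Section~\ref{s:setting} fixes the setting. Section~\ref{s:assign} proves the assignment theorem, and Section~\ref{s:stab} derives its consequences for stability and feedback. Random sampling is the subject of Section~\ref{s:random}, with one proof deferred to the appendix. Section~\ref{s:concl} concludes.

\smallskip\noindent
{\bf Notation.} The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and the spectral radius by $\rho(\cdot)$. Further, $B_r$ is the open ball of radius $r$ about $0$, $\bbS$ is the unit sphere of $\R^n$, $\be_i$ is the $i$th unit vector, and $[1:d]=\{1,\dots,d\}$. We write $\Pi_j$ for the polynomials of degree at most $j$ and $\Pi_j^{\rm h}$ for the homogeneous ones of degree $j$. Stability notions are local and refer to the origin. A $C^1$ map $F$ with $F(0)=0$ is exponentially stable if and only if $\rho(DF(0))<1$, and it is unstable if $\rho(DF(0))>1$.

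\section{Kernel EDMD and its surrogate dynamics}\label{s:setting}

Let $n\ge2$, and let $\Omega\subset\R^n$ be a bounded Lipschitz domain containing $0$. We consider
\begin{equation}\label{DS}\tag{DS}
x^+=F(x),\qquad F(0)=0,\qquad A:=DF(0).
\end{equation}

\subsection{Kernels and surrogate}
Fix $k\ge1$ and set $\sigma=k+\frac{n+1}2$. In Sections~\ref{s:setting}--\ref{s:stab}, the kernel is $\Phi(x-y)$. Here $\Phi$ is either the Wendland function $\Phi_{n,k}$, with support radius $r_\Phi=1$, or the Mat\'ern function $\|x\|^{k+1/2}K_{k+1/2}(\|x\|)$, with $r_\Phi=\infty$. We use the following standard facts, see \cite[Chapters~6, 9, and~10]{Wend}.
\begin{itemize}
\item The native space $\bbH$ equals $H^\sigma(\R^n)$ with equivalent norms. It embeds into the H\"older space $C_b^{k,1/2}(\R^n)$. For $|\alpha|\le k$, the function $(-\partial)^\alpha\Phi\in\bbH$ represents $f\mapsto\partial^\alpha f(0)$.
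\item The function $\Phi$ belongs to $C^{2k}(\R^n)\cap C^{2k+1}(\R^n\setminus\{0\})$ and vanishes outside $B_{r_\Phi}$. On $B_{r_\Phi}$, it equals $\wt\Phi(x)=\phi_1(\|x\|^2)+\|x\|^{2k+1}\phi_2(\|x\|^2)$ with entire functions $\phi_1,\phi_2$ and $c_\Phi:=\phi_2(0)\ne0$.
\end{itemize}
Thus, near the origin,
\begin{equation}\label{split}
\Phi=\Phi_0+c_\Phi\psi,\qquad \psi(x):=\|x\|^{2k+1},\qquad \Phi_0\in C^{2k+2}.
\end{equation}
Throughout Sections~\ref{s:setting}--\ref{s:stab}, we assume:
\begin{itemize}
\item[(A)] The components of $F$ belong to $H^\sigma(\Omega)$, are of class $C^{2k+1}$ near $0$, and are linearly independent on every neighborhood of $0$.
\end{itemize}
The last requirement holds if $\det A\neq0$, which is a standing assumption in~\cite{BPSW}. We extend the components of $F$ to elements of $\bbH$.

A \emph{data set} is a finite set $\X\subset\Omega$ with $0\in\X$. Its fill distance is $h_\X=\sup_{x\in\Omega}\operatorname{dist}(x,\X)$. Let $P_\X$ be the orthogonal projection in $\bbH$ onto $V_\X=\operatorname{span}\{\Phi(\cdot-y):y\in\X\}$, that is, kernel interpolation on $\X$. The kEDMD approximant of the Koopman operator $\mathcal Kf=f\circ F$ is $P_\X\mathcal K$. With the coordinate functions as observables, it yields the surrogate of \cite[Section~3]{BPSW},
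\[
x^+=\wh F_\X(x):=(P_\X F)(x),
\]
where $P_\X$ acts componentwise. Note that $\wh F_\X(0)=0$. The errors $F-\wh F_\X$ vanish on $\X$ and are bounded in $\bbH^n$, hence in $C_b^{k,1/2}$, independently of $\X$. The Arzel\`a--Ascoli theorem therefore gives
\begin{equation}\label{C1}
\|F-\wh F_\X\|_{C^1(\overline\Omega)}\to0\qquad\text{as }h_\X\to0 .
\end{equation}

As a tool, we use the orthogonal projection $P_\X^\bullet$ onto
\[
V_\X^\bullet=V_\X+\operatorname{span}\{\partial^\alpha\Phi:|\alpha|\le k\}.
\]
It also interpolates the derivatives at $0$ up to order $k$. The functions $\Phi(\cdot-y)$, $y\in\X\setminus\{0\}$, and $\partial^\alpha\Phi$, $|\alpha|\le k$, form a basis of $V_\X^\bullet$, since the functionals they represent are independent on $C_c^\infty\subset\bbH$. The surrogates in our theorems use function values only.

\subsection{Inexact data sets}
If $\wh F_\X=F$, additional samples change nothing. To exclude this and its local variants, we call $\X$ \emph{inexact} if the components of $F-\wh F_\X$ are linearly independent on every neighborhood of $0$. Almost every data set has this property.

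\begin{lemma}\label{l:inexact}
There are a finite set $\Y_F\subset\R^n$ and $r_F>0$ such that the following hold.
\begin{itemize}
\item[(i)] A data set $\X$ is inexact if $\X\setminus\{0\}$ avoids $\Y_F$ and the sphere $\|y\|=r_\Phi$.
\item[(ii)] If $F$ is real analytic on $\Omega$, every data set is inexact.
\item[(iii)] Let $\X_0$ be inexact, $\X\supset\X_0$, and $\X\setminus\X_0\subset B_{r_F}$. Then the components of $F-P_\X^\bullet F$ are linearly independent on every neighborhood of $0$.
\end{itemize}
\end{lemma}

\begin{proof}
Away from $0$, the Fourier transform of $\psi$ is a nonzero multiple of $\|\xi\|^{-n-2k-1}$. Hence,
\begin{equation}\label{nopoly}
p(\partial)\psi\text{ is not a polynomial for any polynomial }p\ne0 .
\end{equation}
Let $p\neq0$ have degree $j\le k$ and leading part $p_j$. By~\eqref{split}, $p(\partial)\Phi-c_\Phi p_j(\partial)\psi$ is $C^{2k+1-j}$ near $0$. The function $p_j(\partial)\psi$ is homogeneous of degree $2k+1-j$ and is not a polynomial, so it is not $C^{2k+1-j}$. Thus,
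\begin{equation}\label{sing}
p(\partial)\Phi\text{ is not }C^{2k+1}\text{ near }0\text{ for }p\in\Pi_k\setminus\{0\}.
\end{equation}

Next, suppose that a finite sum $\sum_yc_y\Phi(\cdot-y)$ agrees near $0$ with a function $f$ that is real analytic on a domain $O\ni0$. Take a small ball close to $0$ that meets none of the spheres $\|x-y\|=r_\Phi$. On this ball, $f=\sum_{y\in\Y'}c_y\wt\Phi(\cdot-y)$, where $\Y'$ is a set of centers containing all those in $B_{r_\Phi}$. Since $O\setminus\Y'$ is connected, the identity extends to $O$, and \eqref{sing} gives $c_y=0$ for $y\in\Y'\cap O$. With $O=\Omega$ and $f=a^\top F$, this proves~(ii). With $O=\R^n$ and $f=0$, it shows:
\begin{equation}\label{locind}
\textstyle\sum_yc_y\Phi(\cdot-y)=0\text{ near }0\quad\Longrightarrow\quad c_y=0\text{ for all }y\in B_{r_\Phi}.
\end{equation}

The vectors $a$ for which $a^\top F$ agrees near $0$ with a finite combination of translates of $\Phi$ form a subspace of $\R^n$. Choose such representations for a basis, and let $\Y_F$ be the set of centers used. Choose $r_F<r_\Phi$ with $B_{r_F}\cap\Y_F\subset\{0\}$.

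Now assume that $f=a^\top F$ agrees near $0$ with $g=p(\partial)\Phi+\sum_{y\in\X\setminus\{0\}}c_y\Phi(\cdot-y)\in V_\X^\bullet$. Then $p=0$ by~\eqref{sing}, so $f$ also has a representation with centers in $\Y_F$. By~\eqref{locind}, $c_y=0$ for $y\in B_{r_\Phi}\setminus\Y_F$.

In case~(i), take $g=P_\X f$. Only centers with $\|y\|>r_\Phi$ remain, so $f=0$ near $0$ and $a=0$. In case~(iii), take $g=P_\X^\bullet f$. Then $g\in V_{\X_0}$, and $g$ interpolates $f$ on $\X_0$. Hence $f=P_{\X_0}f$ near $0$, and again $a=0$.
\end{proof}

\section{Micro grids: Assigning the Jacobian}\label{s:assign}

Our first main result states that the sample sites control the linearization of the surrogate in all $n^2$ directions.

\begin{theorem}[Jacobian assignment]\label{t:assign}
There is a number $N=N(n,k)$ with the following property. Let $F$ satisfy {\rm(A)}, let $\X_0$ be an inexact data set, and let $B_r\subset\Omega$. Then there are $c,C,\eps_0>0$ such that, for every $\eps\in(0,\eps_0]$ and every $E\in\R^{n\times n}$ with $\|E\|\le c\eps^k$, one can add at most $N$ points of $B_r$ to $\X_0$ so that the resulting data set $\X$ satisfies
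\[
D\wh F_\X(0)=A-E\qquad\text{and}\qquad\|\partial^\alpha(F-\wh F_\X)(0)\|\le C\eps^{k+1-|\alpha|}\quad\text{for }|\alpha|\le k.
\]
In particular, the attainable Jacobians fill a neighborhood of $A$.
\end{theorem}

This is an existence statement. The added points and the constants $c,C,\eps_0$ depend on $F$, $\X_0$, and $r$, and $N$ comes from a compactness argument. For the proof, we identify a finite-dimensional state of the error, show that samples act on it as control inputs, and prove controllability.

\subsection{Error profiles}
Let $\Q=\Pi_{k+1}^{\rm h}\oplus\|x\|\,\Pi_k^{\rm h}$ and $\nu=\dim\Q$, so that $\nu>2n$. The elements of $\Q$ are positively homogeneous of degree $k+1$. Restriction identifies $\Q$ with $\Pi_{k+1}|_\bbS$. For $|\alpha|=k$, we have $\partial^\alpha\psi\in\|x\|\,\Pi_k^{\rm h}$. By~\eqref{nopoly} and a dimension count, every $q\in\Q$ has a unique representation
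\begin{equation}\label{decomp}
q=p+\sum\nolimits_{|\alpha|=k}a_\alpha\partial^\alpha\psi,\qquad p\in\Pi_{k+1}^{\rm h}.
\end{equation}

Let $\mathcal R$ be the operator that subtracts the Taylor polynomial of degree $k$ at $0$. We say that $g$ has the \emph{profile} $q\in\Q$ if $\mathcal Rg(x)=q(x)+o(\|x\|^{k+1})$. Every $C^{k+1}$ function has a profile. By~\eqref{split}, so does every element of $V_\X^\bullet$. The residual $e_\X:=F-P_\X^\bullet F$ satisfies $\mathcal Re_\X=e_\X$. Hence, there is a linear map $Q_\X:\R^n\to\Q$ with
\begin{equation}\label{profile}
a^\top e_\X(x)=(Q_\X a)(x)+o(\|x\|^{k+1}).
\end{equation}

A \emph{compact family} consists of data sets of fixed cardinality whose points depend continuously on a parameter in a compact set. The Gram matrices of our basis of $V_\X^\bullet$ are then continuous and invertible. Consequently, $Q_\X$ is continuous, and \eqref{profile} is uniform over the family.

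For $z\in\bbS$, define $b_z\in\Q$ and $S_z:\Q\to\Q$ by
\[
b_z(\theta)=\Big(\frac{1+z^\top\theta}2\Big)^{k+1}\ \ (\theta\in\bbS),\qquad S_zq=q-\omega\,q(z)\,b_z,\qquad\omega=\frac{2k+1}{k+1}.
\]

\begin{lemma}[One additional sample]\label{l:step}
As $t\searrow0$, we have $Q_{\X\cup\{tz\}}\to S_zQ_\X$, uniformly for $z\in\bbS$ and $\X$ in a compact family.
\end{lemma}

\begin{proof}
Let $(g_i)$ be an orthonormal basis of $V_\X^\bullet$. The reproducing kernel of $(V_\X^\bullet)^\perp$ is $\kk_\X(x,y)=\Phi(x-y)-\sum_ig_i(x)g_i(y)$. One Gram--Schmidt step gives the usual Newton update, cf.~\cite{MS},
\begin{equation}\label{newton}
e_{\X\cup\{y\}}=e_\X-e_\X(y)\,\frac{\kk_\X(\cdot,y)}{\kk_\X(y,y)},\qquad y\notin\X .
\end{equation}
We have $\kk_\X=\mathcal R_x\mathcal R_y\kk_\X$ and $\mathcal Rg_i(x)=O(\|x\|^{k+1})$. Since $\Phi_0\in C^{2k+2}$, Taylor's formula in both variables gives, uniformly over the family,
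\begin{equation}\label{kexp}
\kk_\X(x,y)=c_\Phi\mathcal R_x\mathcal R_y\psi(x-y)+O(\|x\|^{k+1}\|y\|^{k+1}).
\end{equation}
Write $x=s\theta$, $y=tz$, and $\tau=z^\top\theta$ with $\theta,z\in\bbS$. Expand $(1-2\tau u+u^2)^{k+1/2}=\sum_j\gamma_j(\tau)u^j$ for small $u$. All derivatives of $\psi$ up to order $2k$ vanish at $0$, so
\begin{equation}\label{kpsi}
\mathcal R_x\mathcal R_y\psi(x-y)=\|x-y\|^{2k+1}-\sum\nolimits_{j=0}^k\gamma_j(\tau)\big(s^jt^{2k+1-j}+t^js^{2k+1-j}\big).
\end{equation}
As $s\searrow0$, this equals $s^{k+1}t^k(\gamma_{k+1}-\gamma_k)(\tau)+O(s^{k+2})$. To compute the difference, use
\[
\big((1+u)^2-2(1+\tau)u\big)^{k+1/2}=\sum_{l\ge0}\binom{k+1/2}{l}\big(-2(1+\tau)\big)^lu^l(1+u)^{2k+1-2l}.
\]
For $l\le k$, the polynomial $u^l(1+u)^{2k+1-2l}$ has equal coefficients at $u^k$ and $u^{k+1}$. Thus only $l=k+1$ contributes, and $\gamma_{k+1}-\gamma_k$ is a multiple of $(1+\tau)^{k+1}$. Since $\gamma_j(1)=(-1)^j\binom{2k+1}j$,
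\[
(\gamma_{k+1}-\gamma_k)(\tau)=2(-1)^{k+1}\tbinom{2k+1}k\,b_z(\theta).
\]
For $x=y$, the value of~\eqref{kpsi} is $-2t^{2k+1}\sum_{j\le k}\gamma_j(1)=2(-1)^{k+1}\binom{2k}kt^{2k+1}$. Since $\binom{2k+1}k/\binom{2k}k=\omega$, formulas \eqref{newton} and~\eqref{kexp} yield
\begin{equation}\label{update}
Q_{\X\cup\{tz\}}a=Q_\X a-t^{-k-1}\big(a^\top e_\X(tz)\big)\big(\omega b_z+O(t)\big),
\end{equation}
where the last factor is an element of $\Q$ independent of $a$. The claim follows from~\eqref{profile}.
\end{proof}

The next lemma replaces the derivative data by function values on a scaled copy of $\Z=\{\alpha\in\mathbb N_0^n:|\alpha|\le k\}$. This converts the profile into a Jacobian error.

\begin{lemma}[Innermost grid]\label{l:read}
There is a surjective linear map $T:\Q\to\R^n$ such that, as $\eps\searrow0$ and uniformly over compact families, $e^\eps:=F-\wh F_{\X\cup\eps\Z}$ satisfies
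\[
\eps^{-k}De^\eps(0)^\top\to TQ_\X\qquad\text{and}\qquad\partial^\alpha e^\eps(0)=O(\eps^{k+1-|\alpha|})\quad\text{for }|\alpha|\le k.
\]
\end{lemma}

\begin{proof}
Let $\delta_\eps^\alpha$ be the product of the backward difference quotients $g\mapsto(g-g(\cdot-\eps\be_i))/\eps$, each taken $\alpha_i$ times. The set $\Z$ is unisolvent for $\Pi_k$. Let $I_\Z$ denote polynomial interpolation on it. For $q$ as in~\eqref{decomp}, set
\[
\wt q=p+\sum\nolimits_{|\alpha|=k}a_\alpha\delta_1^\alpha\psi,\qquad Tq=\nabla(\wt q-I_\Z\wt q)(0).
\]
For $q=x_i^{k+1}$, we have $\wt q-I_\Z\wt q=x_i(x_i-1)\cdots(x_i-k)$ and $Tq=(-1)^kk!\,\be_i$. Hence, $T$ is onto.

Let $f=a^\top F$. The functions $\delta_\eps^\alpha\Phi$, $|\alpha|\le k$, span $V_{\eps\Z}$ and converge to $\partial^\alpha\Phi$ in $\bbH$. Therefore, the coefficients in
\[
P_{\X\cup\eps\Z}f=\sum\nolimits_{y\in\X\setminus\{0\}}c_y^\eps\Phi(\cdot-y)+\sum\nolimits_{|\alpha|\le k}c_\alpha^\eps\delta_\eps^\alpha\Phi
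\]
converge to the coefficients $c_y,c_\alpha$ of $P_\X^\bullet f$. By~\eqref{split}, we have near $0$
\[
a^\top e^\eps=g_\eps-c_\Phi\sum\nolimits_\alpha c_\alpha^\eps\delta_\eps^\alpha\psi,\qquad a^\top e_\X=g-c_\Phi\sum\nolimits_\alpha c_\alpha\partial^\alpha\psi,
\]
where $g_\eps\to g$ in $C^{k+1}$. In the representation~\eqref{decomp} of $q=Q_\X a$, the polynomial $p$ is thus the Taylor term of $g$ of degree $k+1$, and $a_\alpha=-c_\Phi c_\alpha$.

Homogeneity gives $\eps^{-k-1}(\delta_\eps^\alpha\psi)(\eps x)=\eps^{k-|\alpha|}\delta_1^\alpha\psi(x)$. Consequently,
\[
\eps^{-k-1}a^\top e^\eps(\eps\,\cdot)=p_\eps+\wt q+o(1)\quad\text{in }C^k_{\rm loc}(\R^n),\qquad p_\eps\in\Pi_k .
\]
The left-hand side vanishes on $\Z$, so it is unchanged by $I-I_\Z$. It therefore converges to $\wt q-I_\Z\wt q$ in $C^k_{\rm loc}$. All limits are uniform over compact families, and both claims follow.
\end{proof}

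\subsection{Controllability of the profile}
We have $b_z(\theta)=\sum_{|\alpha|\le k+1}w_\alpha z^\alpha\theta^\alpha$ with $w_\alpha>0$. Hence, $\Q$ carries an inner product with $\langle q,b_z\rangle=q(z)$. The $b_z$ are unit vectors spanning $\Q$, and $S_z=I-\omega\,b_z\otimes b_z$ is a Kaczmarz step with relaxation parameter $\omega\in(1,2)$. It is the identity on $b_z^\perp$ and multiplies $b_z$ by $-\vartheta$, where $\vartheta=k/(k+1)$.

For a word $\bz=(z_1,\dots,z_\ell)\in\bbS^\ell$, put $S_\bz=\vartheta^{-\ell/\nu}S_{z_1}\cdots S_{z_\ell}$. The words of even length give a semigroup $\Sigma\subset\SL(\Q)$. Although samples are only ever added, this semigroup turns out to be a group.

\begin{proposition}\label{p:group}
We have $\Sigma=\SL(\Q)$. Moreover, there is $\ell_0=\ell_0(n,k)$ such that every element of $\SO(\Q)$ has a neighborhood in $\SL(\Q)$ on which there is a continuous map $g\mapsto\bz(g)\in\bbS^\ell$, $\ell\le\ell_0$, with $S_{\bz(g)}=g$.
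\end{proposition}

We require the flag-type theorem of San Martin and Tonelli, see \cite{SM} and \cite[Section~4]{SMT}. It concerns a proper subsemigroup with nonempty interior of a connected noncompact semisimple Lie group with finite center. Its invariant control set in some nontrivial flag manifold lies in an open Bruhat cell. For $\SL(\nu,\R)$, projection to a Grassmannian gives the following statement.

\begin{theorem}[San Martin--Tonelli]\label{t:SMT}
Let $\Sigma\subsetneq\SL(\nu,\R)$ be a subsemigroup with nonempty interior. Then there are $j\in[1:\nu-1]$, a nonempty closed $\Sigma$-invariant set $\mathcal C$ of $j$-dimensional subspaces, and a subspace $U$ with $W\oplus U=\R^\nu$ for all $W\in\mathcal C$.
\end{theorem}

Proving controllability by contradicting this conclusion is the strategy of~\cite{dSSM}. In our case, the contradiction comes from $\omega>1$.

\begin{proof}[Proof of Proposition~\ref{p:group}]
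\emph{Step 1: Interior points.} Let $\mathfrak v(\bz)\subset\mathfrak{sl}(\Q)$ be the range of the differential of $\bz\mapsto S_\bz$, multiplied by $S_\bz^{-1}$ from the right. For concatenated words,
\[
\mathfrak v(\bz\bz')=\mathfrak v(\bz)+S_\bz\mathfrak v(\bz')S_\bz^{-1}.
\]
The span $\mathfrak h$ of all $\mathfrak v(\bz)$ is thus invariant under conjugation by each $S_z$. It is nonzero because $S_z$ is not constant. If $\mathfrak v(\bz^*)$ has maximal dimension, it contains $S_{\bz^*}\mathfrak hS_{\bz^*}^{-1}$, so it equals $\mathfrak h$. By appending a letter, we may assume that $\bz^*$ has even length.

Conjugation by $S_z$ is diagonalizable with the distinct eigenvalues $1,-\vartheta,-1/\vartheta$. On the respective eigenspaces, the commutator with $b_z\otimes b_z$ acts as $0,1,-1$. This commutator is therefore a polynomial in the conjugation, and it preserves $\mathfrak h$. For $b=b_z$ and $b'=b_{z'}$, we have
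\begin{align*}
[b\otimes b,\,b'\otimes b']&=\langle b,b'\rangle(b\otimes b'-b'\otimes b),\\
[b\otimes b,\,b\otimes b'-b'\otimes b]&=b\otimes b'+b'\otimes b-2\langle b,b'\rangle\,b\otimes b .
\end{align*}
Hence, the Lie algebra generated by the $b_z\otimes b_z$ contains $b_z\otimes b_{z'}$ whenever $z'\ne-z$, and these operators span $\mathfrak{gl}(\Q)$. Thus $\mathfrak h$ is a nonzero ideal of $\mathfrak{sl}(\Q)$, that is, $\mathfrak h=\mathfrak{sl}(\Q)$. So $\bz\mapsto S_\bz$ is a submersion at $\bz^*$, and $\Sigma$ has interior points.

\emph{Step 2: Subspaces defined by zeros.} Assume $\Sigma\ne\SL(\Q)$, and take $j,\mathcal C,U$ from Theorem~\ref{t:SMT}. Let $\mathcal W$ consist of all $j$-dimensional spaces of the form
\[
W=\{q\in\Q:q(z_1)=\dots=q(z_{\nu-j})=0\}.
\]
The operator $g=S_{z_1}^2\cdots S_{z_{\nu-j}}^2$ is the identity on $W$ and leaves $W^\perp$ invariant. It is a strict contraction there, since $S_z^2$ shortens every $q$ with $q(z)\ne0$. Fix $W_0\in\mathcal C$. If $W_0\cap W^\perp=\{0\}$, then $W=\lim_lg^lW_0\in\mathcal C$.

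This condition means that $b_{z_1},\dots,b_{z_{\nu-j}}$ complete a basis of $W_0$ to a basis of $\Q$. It holds for some tuple and hence, by analyticity, for a dense set of tuples. Therefore $\mathcal W\subset\mathcal C$. Since $S_zW=S_zS_{z_1}W$ and $\mathcal C$ is closed,
\begin{equation}\label{inC}
S_zW\in\mathcal C\qquad\text{for all }z\in\bbS,\ W\in\overline{\mathcal W}.
\end{equation}

\emph{Step 3: The contradiction.} Take $W\in\mathcal W$ and $q\in W\setminus\{0\}$. After a rotation, $q(\be_n)\ne0$. For $x=(x',x_n)$, put $u_\pm=(\|x\|\pm x_n)/2$. This identifies $\R^n$ with the cone $\{4u_+u_-=\|x'\|^2,\ u_\pm\ge0\}$, and $\Q$ with the forms of degree $k+1$ in $(u_+,u_-,x')$ on that cone.

For $t>0$, the linear map $\Lambda_t(u_+,u_-,x')=(u_+,t^2u_-,tx')$ is a bijection of the cone. Composition with $\Lambda_t$ is thus an automorphism of $\Q$ that preserves $\mathcal W$. As $t\searrow0$,
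\[
q\circ\Lambda_t\to q(\be_n)u_+^{k+1}=q(\be_n)b_{\be_n}.
\]
By compactness of the Grassmannian, some $W_*\in\overline{\mathcal W}$ contains $b_{\be_n}$. By compactness of $\bbS$, the elements of $W_*$ have a common zero $z_*\in\bbS$.

Let $\pi$ be the projection onto $W_*$ along $U$. The continuous function $z\mapsto(\pi b_z)(z)$ equals $1$ at $\be_n$ and $0$ at $z_*$. As $\bbS$ is connected, it takes the value $1/\omega$ at some $z$. Then $w=\pi b_z$ is a nonzero element of $W_*$, and $S_zw=\pi b_z-b_z\in U$. This contradicts~\eqref{inC}. Hence $\Sigma=\SL(\Q)$.

Every $g\in\SL(\Q)$ can now be written as $S_{\bz^*\bz'}$. The word map is a submersion at $\bz^*\bz'$, so it has a continuous local section near $g$. Finitely many of these neighborhoods cover $\SO(\Q)$, which yields $\ell_0$.
\end{proof}

\subsection{Proof of the assignment theorem}
\begin{proof}[Proof of Theorem~\ref{t:assign}]
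We may assume $r\le r_F$. Applying Lemma~\ref{l:step} $\ell$ times gives the following.
\begin{itemize}
\item[$(*)$] Let $\X$ be a data set, and let $\bz\in\bbS^\ell$ depend continuously on a parameter in a compact set. By successively adding $t_\ell z_\ell,\dots,t_1z_1$ with sufficiently small fixed radii $r>t_\ell>\dots>t_1$, one obtains a compact family $\X'$ for which $\vartheta^{-\ell/\nu}Q_{\X'}$ is uniformly as close to $S_\bz Q_\X$ as desired.
\end{itemize}

\emph{Step 1: Full rank.} Let $\X$ arise from $\X_0$ by adding points of $B_r$, and suppose $\operatorname{rank}Q_\X<n$. We show that at most $\ell_0+1$ further points increase the rank.

The odd functions in $\Q$ form a subspace of dimension at least $n$ that contains no $b_z$. Choose $g\in\SO(\Q)$ mapping the range of $Q_\X$ into it, and apply $(*)$ to a word for $g$. For a sufficiently accurate approximation, the rank does not decrease. If it stays the same, the range of $Q_{\X'}$ is close to that of $gQ_\X$. It then has positive distance from the compact set $\{b_z:z\in\bbS\}$.

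In that case, pick $a\in\ker Q_{\X'}\setminus\{0\}$. By Lemma~\ref{l:inexact}(iii), there are points $tz$ arbitrarily close to $0$ with $a^\top e_{\X'}(tz)\ne0$. For small $t$, the vector $\omega b_z+O(t)$ in~\eqref{update} lies outside the range of $Q_{\X'}$. The range of $Q_{\X'\cup\{tz\}}$ contains this vector, as a multiple of the image of $a$, and hence also contains the old range. So the rank increases.

After adding at most $n(\ell_0+1)$ points, we obtain a data set $\X_1$ for which $Q:=Q_{\X_1}$ is injective.

\emph{Step 2: Assignment in the limit.} Since $\dim\ker T=\nu-n\ge n$, there is $g_*\in\SO(\Q)$ with $Tg_*Q=0$. The Moore--Penrose inverses satisfy $TT^\dagger=I$, $(g_*Q)^\dagger g_*Q=I$, and $(g_*Q)^\dagger T^\dagger=0$. For $M\in\R^{n\times n}$, set
\[
g(M)=\big(I+T^\dagger M(g_*Q)^\dagger\big)g_* .
\]
The first factor is unipotent, so $g(M)\in\SL(\Q)$. Moreover, $Tg(M)Q=M$. By Proposition~\ref{p:group}, on some ball $\|M\|\le2\eta$ the map $g(M)$ is represented by a continuous word of length $\ell\le\ell_0$. Then $(*)$ gives a compact family $\X(M)\supset\X_1$ with $\|\vartheta^{-\ell/\nu}TQ_{\X(M)}-M\|\le\eta/2$.

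\emph{Step 3: Exact assignment.} By Lemma~\ref{l:read}, there is $\eps_0>0$ such that, for $\eps\le\eps_0$, we have $\eps\Z\subset B_r$, and the continuous map
\[
\Theta_\eps(M)=\vartheta^{-\ell/\nu}\eps^{-k}\big(A-D\wh F_{\X(M)\cup\eps\Z}(0)\big)^\top
\]
satisfies $\|\Theta_\eps(M)-M\|\le\eta$ on this ball. For $\|M_0\|\le\eta$, Brouwer's theorem provides a fixed point of $M\mapsto M_0+M-\Theta_\eps(M)$, that is, a solution of $\Theta_\eps(M)=M_0$. This proves the first assertion with $c=\vartheta^{\ell/\nu}\eta$ and $N=n(\ell_0+1)+\ell_0+|\Z|$. The second follows from Lemma~\ref{l:read}.
\end{proof}

\section{Data-driven surrogates: Which stability is inherited}\label{s:stab}

\subsection{A necessary and sufficient condition}
We can now answer the question from the introduction.

\begin{theorem}[Stability inheritance]\label{t:tri}
Let $F$ satisfy {\rm(A)}.
\begin{itemize}
\item[(i)] If $\rho(A)<1$, then $\wh F_\X$ is exponentially stable whenever $h_\X$ is sufficiently small. If $\rho(A)>1$, it is unstable whenever $h_\X$ is sufficiently small.
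\item[(ii)] Let $\rho(A)=1$, let $\X_0$ be inexact, and let $B_r\subset\Omega$. Adding at most $N(n,k)$ suitable points of $B_r$ to $\X_0$ makes the surrogate exponentially stable. Another choice of at most $N(n,k)$ points of $B_r$ makes it unstable.
\end{itemize}
Consequently, all surrogates with sufficiently small fill distance are Lyapunov stable if and only if \eqref{DS} is exponentially stable. Exponentially stable surrogates with arbitrarily small fill distance exist if and only if $\rho(A)\le1$.
\end{theorem}

\begin{proof}
Part~(i) follows from~\eqref{C1}. For~(ii), apply Theorem~\ref{t:assign} with $E=\pm\delta A$ and small $\delta>0$. Then $\rho(D\wh F_\X(0))=1\mp\delta$. The equivalences follow because, by Lemma~\ref{l:inexact}(i), there are inexact data sets with arbitrarily small fill distance.
\end{proof}

Under~(A), any hypothesis that yields the conclusion of \cite[Theorem~3.9(i)]{BPSW} must therefore imply exponential stability. In the converse direction, stability along one sequence of ever finer data sets does not imply stability of~\eqref{DS}. For example, the unstable map $F(x)=(1+\|x\|^2)x$ admits such a sequence. The uniformity assumption in \cite[Theorem~3.9(ii)]{BPSW} thus cannot simply be dropped. The instability in~(ii) is local and does not conflict with practical stability.

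\subsection{Algebraic decay and the domain of attraction}
Theorem~\ref{t:tri}(ii) gives no information on the domain of attraction of the stabilized surrogate. The bounds on the higher derivatives in Theorem~\ref{t:assign} supply it if the kernel is smooth enough. The next result complements \cite[Theorem~3.9(b)]{BPSW}, where the norm has to decrease by a fixed factor.

\begin{theorem}[Stability without compatibility]\label{t:global}
Let $k\ge2$, and let $F$ satisfy {\rm(A)}. Assume that, for some norm $|\cdot|$ and some $c_0>0$,
\begin{equation}\label{alg}
|F(x)|\le|x|-c_0|x|^k\qquad\text{near }0 .
\end{equation}
Let $Y\subset\Omega$ be a compact set of states whose trajectories stay in $\Omega$ and converge to $0$. Then there is $h_0>0$ such that every inexact data set $\X_0$ with $h_{\X_0}\le h_0$ can be enlarged by at most $N(n,k)$ points so that the surrogate is exponentially stable and its domain of attraction contains $Y$.
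\end{theorem}

\begin{proof}
Write $e=F-\wh F_\X$ and $s=|x|$. We have $|\mathcal Re(x)|\le C_Fs^{k+1/2}$ with $C_F$ independent of $\X$. Choose $s_1>0$ such that, for $s\le s_1$, we have $x\in\Omega$, inequality~\eqref{alg}, $|F(x)-Ax|\le s/4$, and $C_Fs^{1/2}\le c_0/4$.

The ball $O=\{|x|<s_1\}$ is forward invariant under $F$. By compactness, $F^j(Y)\subset O$ for some $j$. By~\eqref{C1}, there is $h_0$ such that $\wh F_\X^{\,j}(Y)\subset O$ whenever $h_\X\le h_0$.

Apply Theorem~\ref{t:assign} with $E=\delta A$ and $\delta=c\eps^k/(1+\|A\|)$. Then
\[
\wh F_\X(x)=(1-\delta)F(x)+\delta(F(x)-Ax)-\big(e(x)-De(0)x\big).
\]
The Taylor term of $e$ of degree $i\in\{2,\dots,k\}$ is $O(\eps^{k+1-i}s^i)$. For $\eps\le1$,
\[
\eps^{k+1-i}s^i=\eps^{\frac{i-1}{k-1}}(\eps^ks)^{\frac{k-i}{k-1}}(s^k)^{\frac{i-1}{k-1}}\le\eps^{\frac1{k-1}}(\eps^ks+s^k).
\]
Hence, with $C'$ independent of $\eps$, we obtain for all $x\in O$ and sufficiently small $\eps$
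\[
|\wh F_\X(x)|\le(1-\delta)(s-c_0s^k)+\tfrac\delta4s+\tfrac{c_0}4s^k+C'\eps^{\frac1{k-1}}(\delta s+s^k)\le(1-\tfrac\delta2)s .
\]
Since $h_\X\le h_{\X_0}\le h_0$, the claim follows.
\end{proof}

\begin{example}
Let $F(x)=(1-\|x\|^2)Ax$ on $\Omega=B_1$ with an orthogonal matrix $A$, and let $k\ge3$. All trajectories converge to $0$, condition~\eqref{alg} holds, and every data set is inexact. Given a compact set $Y\subset B_1$, every sufficiently fine data set has one enlargement whose surrogate is exponentially stable and attracts $Y$, and another whose surrogate is unstable.
\end{example}

\subsection{Feedback stabilization}
Consider the control-affine system $x^+=g_0(x)+G(x)u$. With cluster size zero, Algorithm~1 of~\cite{BPSW} returns $\wh g_0=P_\X g_0$ and $\wh G=P_\X G$.

\begin{corollary}
Let $g_0$ satisfy {\rm(A)} and $g_0(0)=0$, and let the entries of $G$ belong to $\bbH$. Let $\kappa$ be a $C^1$ feedback with $\kappa(0)=0$. Then Theorem~\ref{t:tri} holds for the closed loops $g_0+G\kappa$ and $\wh g_0+\wh G\kappa$, with inexactness referring to $g_0$. In particular, $\kappa$ stabilizes all sufficiently fine surrogates if and only if it exponentially stabilizes the original system.
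\end{corollary}

\begin{proof}
Since $\kappa(0)=0$ and $\wh G(0)=G(0)$, the closed-loop Jacobians at $0$ differ by $D(g_0-\wh g_0)(0)$. Apply \eqref{C1}, Lemma~\ref{l:inexact}, and Theorem~\ref{t:assign} to $g_0$, with $E$ a small multiple of the true closed-loop Jacobian.
\end{proof}

\section{Random sampling: A limit law for stability}\label{s:random}

The data sets constructed above are strongly clustered and tailored to $F$. We now show that independent samples also produce both outcomes.

In this section, $m>n/2+1$ is an integer, and $\Phi$ is the Mat\'ern function with Fourier transform proportional to $(1+\|\xi\|^2)^{-m}$. For odd $n$, these are the Mat\'ern kernels of Section~\ref{s:setting}. Instead of~(A), we assume that $F\in H^m(\Omega;\R^n)$ is $C^{2m}$ near $0$. Let $\X_d=\{0,x_1,\dots,x_d\}$, where the $x_i$ are independent and uniformly distributed in $\Omega$, and set
\[
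\mu_0=\big((1-\Delta)^mF\big)(0)\in\R^n .
\]

\begin{theorem}[Probability of a stable surrogate]\label{t:coin}
Let $\rho(A)=1$, and let all eigenvalues of $A$ of modulus one be algebraically simple. Let $\lambda_1,\dots,\lambda_p$ be those among them with nonnegative imaginary part. Choose right and left eigenvectors $v_i,\wt v_i$ with $\wt v_i^\top v_i=1$, and assume $\wt v_i^\top\mu_0\ne0$ for all $i$. Put $\beta_i=\operatorname{Re}\big(\bar\lambda_i(\wt v_i^\top\mu_0)v_i\big)$, and let $\pi_*$ be the normalized surface measure of $\{\theta\in\bbS:\beta_i^\top\theta>0\text{ for all }i\}$. Then $0<\pi_*\le1/2$ and, as $d\to\infty$,
\[
\mathbb P(\wh F_{\X_d}\text{ is exponentially stable})\to\pi_*,\qquad\mathbb P(\wh F_{\X_d}\text{ is unstable})\to1-\pi_* .
\]
If $p=1$ or $A$ is normal, then $\pi_*=2^{-p}$.
\end{theorem}

Isotropic errors lead to solid angles, as in~\cite{Krein}. The main task here is to derive isotropy and nondegeneracy from exact data. The following lemma does so and is proved in Appendix~\ref{s:app}.

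\begin{lemma}\label{l:poisson}
There is a random vector $\zeta\in\R^n$ with rotation-invariant law and $\mathbb P(\zeta=0)=0$ such that, with $h=(|\Omega|/d)^{1/n}$,
\[
h^{1-2m}\big(A-D\wh F_{\X_d}(0)\big)\to\mu_0\zeta^\top\qquad\text{in distribution}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:coin}]
Let $E=A-D\wh F_{\X_d}(0)$. Since $E\to0$ in probability, the noncritical eigenvalues stay inside the unit disk with probability tending to one. The eigenvalue $\wh\lambda_i$ of $A-E$ near $\lambda_i$ satisfies
\[
1-|\wh\lambda_i|=\operatorname{Re}(\bar\lambda_i\wt v_i^\top Ev_i)+O(\|E\|^2).
\]
Thus $h^{1-2m}(1-|\wh\lambda_i|)\to\beta_i^\top\zeta$ jointly in distribution.

Each $\beta_i$ is a nonzero vector in the real invariant subspace belonging to $\{\lambda_i,\bar\lambda_i\}$. The $\beta_i$ are therefore linearly independent, and they are orthogonal if $A$ is normal. Since $\zeta/\|\zeta\|$ is uniform on $\bbS$, almost surely no $\beta_i^\top\zeta$ vanishes. All assertions follow.
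\end{proof}

\begin{example}
Let $n=2$, $m=3$, and $F_\pm(x)=(x_1\pm x_1^3+x_2^2,\ x_2/2)^\top$. The axis $x_2=0$ is a center manifold, so $F_-$ is asymptotically stable and $F_+$ is unstable. In both cases, $p=1$ and $\mu_0=(-6,0)^\top$. Hence, both surrogates are stable with limiting probability $1/2$.
\end{example}

\section{Conclusions and outlook}\label{s:concl}

Under~(A) and for $n\ge2$, boundedly many exact samples added to an inexact data set can move the Jacobian of the kEDMD surrogate anywhere in a neighborhood of the true one. This makes exponential stability the exact condition for stability of all fine surrogates. At a critical equilibrium, a small fill distance does not determine stability, although suitable samples preserve attraction under algebraic decay.

Several questions remain open. Our arguments do not cover $n=1$ or regularized kEDMD, and they give no explicit value of $N(n,k)$. The limit law is proved only for Mat\'ern kernels of integer Sobolev order, because the proof uses locality of the native inner product. Its extension to Wendland kernels would be of particular interest.

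\appendix
\section{The local limit of the Jacobian error}\label{s:app}

We prove Lemma~\ref{l:poisson}. Step~2 adapts the energy-decay argument for Lagrange functions, see~\cite{HNW}. The constants $c,C>0$ may change from line to line and do not depend on $h$ or $R$.

\smallskip
\emph{Step 1: Rescaling.} Let $f$ be a component of $F$, extended to $H^m(\R^n)$. Put $\mu=(1-\Delta)^mf$ near $0$, and set
\[
u_h(y)=h^{-2m}(f-P_{\X_d}f)(hy),\qquad a_h(u,v)=\sum_{j=0}^m\binom mjh^{2(m-j)}\int\nabla^ju\cdot\nabla^jv ,
\]
where $\nabla^j$ is the tensor of $j$th derivatives. We have to find the limit of $\nabla u_h(0)$. Since $P_{\X_d}$ is an orthogonal projection, $\|\nabla^mu_h\|_{L^2}\le Ch^{-m-n/2}$.

Let $\Xi$ be a Poisson process of unit intensity on $\R^n$ with the point $0$ added. Put $\mathcal H_R=\{v\in H_0^m(B_R):v|_\Xi=0\}$, with functions extended by zero, and $R_h=h^{-1/2}$.

The total variation distance between the binomial law with parameters $(d,\eta)$ and the Poisson law with mean $d\eta$ is at most $\eta$, see~\cite{BH}. Taking $\eta=|B_{\sqrt h}|/|\Omega|$, we can couple the samples with $\Xi$ so that $h^{-1}\X_d$ and $\Xi$ agree in $B_{R_h}$ with probability tending to one. We work on this event. The interpolant is orthogonal to all functions vanishing on $\X_d$. Hence, for small $h$,
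\begin{equation}\label{weak}
a_h(u_h,v)=\int\mu(hy)v(y)\,dy\qquad\text{for all }v\in\mathcal H_{R_h}.
\end{equation}

\emph{Step 2: Localization.} By the Borel--Cantelli lemma, there is almost surely $R_0$ such that, for $R\ge R_0$, every ball of radius $R^{1/4}$ in $B_R$ meets $\Xi$. The zeros inequality~\cite{NWW} states that
\begin{equation}\label{zeros}
\|\nabla^jw\|_{L^2(B)}\le Cs^{m-j}\|\nabla^mw\|_{L^2(B)},\qquad 0\le j\le m,
\end{equation}
if $B$ is a ball of radius $s$ and the zeros of $w\in H^m(B)$ have fill distance at most a fixed small multiple of $s$. After enlarging $R_0$, it applies whenever $B\subset B_R$, $s\ge\sqrt R$, and $w$ vanishes on $\Xi\cap B$.

Let $R\ge R_0$, $s=\sqrt R$, and $0\le h\le1/s$. Suppose that $w\in H^m(B_R)$ vanishes on $\Xi\cap B_R$ and that $a_h(w,v)=0$ for all $v\in\mathcal H_R$. We claim that
\begin{equation}\label{decay}
\|w\|_{H^m(B_{R/2})}\le Ce^{-c\sqrt R}\|\nabla^mw\|_{L^2(B_R)}.
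\end{equation}
Put $\mathcal E(t)=\|\nabla^mw\|^2_{L^2(B_t)}$. For $t+3s\le R$, take a smooth cutoff $\chi$ that equals $1$ on $B_{t+s}$, vanishes outside $B_{t+2s}$, and satisfies $\|\nabla^j\chi\|_\infty\le Cs^{-j}$. In the identity $a_h(w,\chi w)=0$, the integral over $B_{t+s}$ is at least $\mathcal E(t)$. Cover the remaining annulus, with bounded overlap, by balls of radius $s$ centered in it. The Leibniz rule and~\eqref{zeros} give
\[
\mathcal E(t)\le C\sum\nolimits_j(hs)^{2(m-j)}\big(\mathcal E(t+3s)-\mathcal E(t)\big)\le C\big(\mathcal E(t+3s)-\mathcal E(t)\big).
\]
Thus $\mathcal E(t)\le\frac C{C+1}\mathcal E(t+3s)$. Iterate this $\lfloor\sqrt R/6\rfloor$ times from $t=R/2$, and apply \eqref{zeros} on $B_{R/2}$. Absorbing powers of $R$ into the exponential gives~\eqref{decay}.

\smallskip
\emph{Step 3: Convergence.} For $R_0\le R\le R_h$, let $u_{h,R}\in\mathcal H_R$ solve~\eqref{weak} for all test functions in $\mathcal H_R$. Friedrichs' inequality gives $\|\nabla^mu_{h,R}\|_{L^2}\le CR^{m+n/2}$. Estimate~\eqref{decay} applies to $u_{h,R'}-u_{h,R}$ in $B_R$ if $R\le R'\le\min\{2R,R_h\}$. It also applies to $u_h-u_{h,R_h}$ in $B_{R_h}$. Dyadic summation and the embedding $H^m\subset C^1$ yield
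\[
\|\nabla u_h(0)-\nabla u_{h,R}(0)\|\le Ce^{-c\sqrt R}.
\]
For fixed $R$ and $h\to0$, we have $u_{h,R}\to\mu(0)w_R$ in $H^m$, where $w_R\in\mathcal H_R$ solves $a_0(w_R,v)=\int v$ for all $v\in\mathcal H_R$. The same summation shows that $w_R$ converges in $H^m_{\rm loc}$ to some $w$ as $R\to\infty$.

Set $\zeta=\zeta(\Xi):=\nabla w(0)$. Then $\nabla u_h(0)\to\mu(0)\zeta$ in probability, simultaneously for all components of $F$. The construction commutes with rotations, so the law of $\zeta$ is rotation invariant.

\smallskip
\emph{Step 4: Nondegeneracy.} In the Hilbert space $(\mathcal H_R,a_0)$, let $G_R(\cdot,y)$ represent evaluation at $y$. Let the components of $g_R$ represent the functionals $v\mapsto\partial_iv(0)$. These representers have norm at most $CR^m$, and their increments from $R$ to $R'>R$ are orthogonal to $\mathcal H_R$. By~\eqref{decay}, they converge in $H^m_{\rm loc}$, uniformly in $y$, to limits $G(\cdot,y)$ and $g$.

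The matrix $Dg_R(0)$ is the Gram matrix of the $n$ derivative functionals. It is positive definite and increases with $R$, so $Dg(0)$ is positive definite. Likewise, $G(y,y)>0$ for $y\notin\Xi$. Adding such a point $y$ to $\Xi$ projects $w_R$ onto $G_R(\cdot,y)^\perp$. In the limit,
\begin{equation}\label{insert}
G(y,y)\,\zeta(\Xi\cup\{y\})=G(y,y)\,\zeta(\Xi)-w(y)g(y).
\end{equation}

The right-hand side is real analytic on the connected set $O=\R^n\setminus\Xi$. Indeed, $(-\Delta)^mw=1$ and $\Delta^mg=0$ on $O$. Moreover, let $\Gamma$ be the radial fundamental solution of $(-\Delta)^m$, which is continuous as $2m>n$. By symmetry of $G$, the function $G(x,y)-\Gamma(x-y)$ is annihilated by the elliptic operator $\Delta_x^m+\Delta_y^m$ on $O\times O$. Hence $G(y,y)$ is analytic, too.

Since $(-\Delta)^mw=1$, the function $w$ is nonzero on a dense set. If \eqref{insert} vanished identically, $g$ would therefore take its values in $\R\zeta(\Xi)$. This contradicts $\operatorname{rank}Dg(0)=n\ge2$. Thus $\zeta(\Xi\cup\{y\})\ne0$ for almost every $y$. The Mecke equation \cite[Theorem~4.1]{LP} gives
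\[
\mathbb E\sum\nolimits_{y\in\Xi\setminus\{0\}}\mathbf 1\{\zeta(\Xi)=0\}=\int_{\R^n}\mathbb P\big(\zeta(\Xi\cup\{y\})=0\big)\,dy=0 .
\]
Since $\Xi\setminus\{0\}$ is almost surely nonempty, $\mathbb P(\zeta=0)=0$. \qed

\end{document}
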